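# Near-Optimal Rates for Approximate IPF on Reflected Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected Schrödinger bridges generate data inside a bounded domain and are trained by iterative proportional fitting (IPF) with inexact marginals. Deng et al. (2024) proved that this procedure converges linearly up to an error floor. Their iteration count and floor are exponential in the inverse noise level $1/\varepsilon$, and the floor scales as the square root of the marginal error $\delta$. We replace both bounds by power laws and determine the exponents. For any Lipschitz drift on any bounded Lipschitz domain, convex or not, $\tilde O(\varepsilon^{-4/3})$ iterations bring the total variation error on path space down to $O(\delta\varepsilon^{-2/3})$. Only one marginal needs a density, and marginal errors need only be small in relative entropy. The exponents $4/3$ and $2/3$ are optimal, as a single drift on an interval shows. They decrease to $1$ and $1/2$ as the drift becomes $C^{1,1}$, and remain optimal along the way. For reflected Brownian motion on a hypercube, the Wasserstein error is $O(e^{-c\varepsilon n}+\delta)$ after $n$ iterations, with constants independent of $\varepsilon$.

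## 1 Introduction

Schrödinger bridges connect a data distribution to a prior by entropic optimal transport, and IPF is a standard way to train them (De Bortoli et al., 2021). When the data have bounded support, a reflected reference process keeps every trajectory in the domain (Caluya and Halder, 2021; Lou and Ermon, 2023). The bridge approaches an optimal transport as the noise level $\varepsilon$ decreases, so guarantees are most useful when they survive at small $\varepsilon$.

In practice each IPF step fits its marginal only up to an error $\delta$. For the resulting approximate IPF (aIPF), Deng et al. (2024, Theorem 2) bound the distance from the $n$-th coupling to the optimal one by

$$\mathbf W_1(\pi_n,\pi_\star)\lesssim e^{9\|c_\varepsilon\|_\infty}\big(1-e^{-24\|c_\varepsilon\|_\infty}\big)^{n/2}+e^{21\|c_\varepsilon\|_\infty}\delta^{1/2}. \tag{1}$$

Here $c_\varepsilon$ is the negative log transition density, which has size $1/\varepsilon$. Thus (1) asks for exponentially many iterations and exponentially accurate marginals.

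Polynomial rates are known for exact IPF with semiconcave costs (Chizat et al., 2024; Chiarini et al., 2024). They do not settle the reflected problem. Its cost is defined implicitly, and a non-convex boundary or a merely Lipschitz drift leaves no evident uniform semiconcavity bound.

We work directly with the diffusion and obtain the following bounds, where iteration counts omit logarithms.

| Setting | Iterations | Error floor | Metric |
|---|---|---|---|
| Deng et al. (2024): Lipschitz drift, smooth domain | $e^{C/\varepsilon}$ | $e^{C/\varepsilon}\delta^{1/2}$ | $\mathbf W_1$ |
| Lipschitz drift, Lipschitz domain | $\varepsilon^{-4/3}$ | $\varepsilon^{-2/3}\delta$ | total variation |
| $C^{1,1}$ drift, Lipschitz domain | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}\delta$ | total variation |
| No drift, convex domain | $\varepsilon^{-1}$ | $\sqrt{\log(e/\varepsilon)}\,\delta$ | $\mathbf W_1$ |
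| No drift, box | $\varepsilon^{-1}$ | $\delta$ | $\mathbf W_1$ |

The second and third rows are the endpoints of Theorem 1, and Theorem 3 matches them up to logarithms. The last two rows are Theorem 2. The second row covers the assumptions of (1), while the third includes the variance-exploding and variance-preserving references. The last row is the setting of the image experiments of Deng et al.

## 2 Related Works

**Convergence of IPF.** For bounded costs, the Hilbert metric (Chen et al., 2016) and strong concavity of the dual (Carlier, 2022) give contraction factors $1-e^{-C/\varepsilon}$. Chizat et al. (2024) obtained $1-c\varepsilon^2$ for semiconcave costs and a bounded log-density on a convex set. They obtained $1-c\varepsilon$ asymptotically, and globally in special cases such as a log-concave marginal with quadratic cost. Chiarini et al. (2024) treat non-convex and unbounded supports using semiconcavity and a Talagrand inequality, with global rate $1-c\varepsilon^2$ in their general compactly supported case. These works assume exact marginals. Like Chiarini et al., we turn an entropic stability estimate into a contraction. The underlying Bregman viewpoint is that of Léger (2021) and Aubin-Frankowski et al. (2022).

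**Inexact Marginals and Constrained Generation.** Deligiannidis et al. (2021) prove uniform-in-time stability under a fixed perturbation of the marginals. Their perturbation is measured in $\mathbf W_1$, which is weaker than our assumption, and their constants are exponential in $1/\varepsilon$. Chen et al. (2023) study perturbations that change with the iteration and give sublinear bounds on the marginals. Deng et al. (2024) is the closest work, and we analyze its static algorithm unchanged. Häggbom et al. (2026) train reflected bridges by a different scheme, iterative Markovian fitting.

**Variance Inequalities.** Deriving strong convexity of transport duals from the Brascamp–Lieb or Prékopa–Leindler inequality is due to Delalande and Mérigot (2023) and, in the entropic case, Delalande (2022). Letrouit and Mérigot (2024) glue such inequalities over Whitney cubes and suggest Sinkhorn's algorithm as a possible application. We use both ideas. Our kernel estimate combines coupling by change of measure (Arnaudon et al., 2006) with the perturbation of trajectories used to prove semiconcavity in optimal control (Cannarsa and Sinestrari, 2004).

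## 3 Preliminaries

The reference process $\mathbb Q$ on a domain $\Omega\subset\mathbb R^d$ is

$$dX_t=f(X_t,t)\,dt+\sqrt{2\varepsilon}\,dW_t+\mathbf n(X_t)\,d\mathbf L_t,\qquad t\in[0,1],\quad 0<\varepsilon\le1, \tag{2}$$

where $\mathbf n$ is the inward normal and $\mathbf L$ is the boundary local time. A general horizon and a continuous diffusion schedule $g(t)>0$ reduce to (2) by a deterministic time change. On Lipschitz domains, (2) is obtained by Girsanov's theorem from reflected Brownian motion (Bass and Hsu, 1991).

Extend $f$ by zero outside $t\in[0,1]$. The transition density $p(s,x;t,y)$ is positive and continuous up to the boundary. It solves the backward equation in $(s,x)$, and it is a weak solution of the forward equation with zero boundary flux in $(t,y)$. Put

$$p(x,y)=p(0,x;1,y),\qquad c_\varepsilon=-\log p,\qquad \omega=\operatorname{osc}c_\varepsilon .$$

Call a probability measure on $\overline\Omega^2$ a *scaling* if it has the form $p(x,y)\,\beta'(dx)\beta(dy)$ with finite measures $\beta',\beta$. Its conditional law given $x$ is

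$$\kappa_x(dy)=\frac{p(x,y)\beta(dy)}{\int p(x,y')\beta(dy')},\qquad\text{and}\qquad \kappa_x\le e^{2\omega}\kappa_{x'}\quad\text{for all }x,x'. \tag{3}$$

Given marginals $\mu_\star,\nu_\star$, there is a unique scaling $\pi_\star$ with these marginals. It is the entropic optimal coupling for $c_\varepsilon$ (Nutz, 2022). The Schrödinger bridge is $\mathbb P_\star=\int\mathbb Q^{xy}\,\pi_\star(dx,dy)$, where $\mathbb Q^{xy}$ are the bridges of (2).

## 4 Reflected Schrödinger bridge at small noise

We make three assumptions.

**Assumption 1 (Drift).** The drift is measurable, bounded by $L$, and $L$-Lipschitz in $x\in\mathbb R^d$. For some $\alpha\in[1,2]$ and all segments $[x-h,x+h]\subset\Omega$,

$$|f(x+h,t)+f(x-h,t)-2f(x,t)|\le2L|h|^\alpha .$$

The last condition is automatic for $\alpha=1$, and it holds with $\alpha=2$ for $C^{1,1}$ drifts. Set

$$\gamma=\frac4{2+\alpha}\in[1,4/3].$$

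**Assumption 2 (Domain).** The open set $\Omega$ is bounded and connected, with Lipschitz boundary.

**Assumption 3 (One regular marginal).** At least one of $\mu_\star,\nu_\star$ has a density on $\Omega$ with values in $[1/M,M]$. The other is any probability measure on $\overline\Omega$.

For example, the prior may be uniform or truncated Gaussian while the data lie on a lower-dimensional set. Positive constants $c,C$ depend only on $d,\Omega,L,M$ and may change from line to line.

### 4.1 Regularity of the reflected kernel

The boundary condition enters our main estimate only through a coarse bound.

**Lemma 1 (Size of the cost).** *Under Assumptions 1–2, $|\log p(s,x;t,y)|\le C/\varepsilon$ for all $x,y\in\overline\Omega$ and $\frac12\le t-s\le1$. In particular $\omega\le C/\varepsilon$.*

In the interior, this bound implies an approximate convexity at small scales.

**Lemma 2 (Approximate log-convexity).** *Under Assumptions 1–2, let $B(x_0,9r)\subset\Omega$ with $r\le1$. If $|x-x_0|\le3r$ and $|h|\le r\varepsilon^{\gamma/2}$, then for every $y\in\overline\Omega$,*

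$$p(x+h,y)\,p(x-h,y)\ge c\,p(x,y)^2 .$$

*The same holds with the two arguments of $p$ exchanged.*

The proof, in Appendix A.2, explains the exponent. Take $r=1$, shift a path by $\pm h$, and remove the shift over a time $\tau$. The two changes of measure together cost $|h|^2/(\varepsilon\tau)+|h|^\alpha\tau/\varepsilon$. Both terms can be kept bounded when $|h|\le\varepsilon^{2/(2+\alpha)}$.

### 4.2 A variance inequality for all scalings

**Proposition 1 (Variance inequality).** *Under Assumptions 1–3, suppose that $\mu_\star$ is the regular marginal. Then, with $\lambda=c\varepsilon^\gamma$, every kernel of the form (3) and every bounded measurable $g$ satisfy*

$$\lambda\operatorname{Var}_{\mu_\star\kappa}(g)\le\int\operatorname{Var}_{\kappa_x}(g)\,\mu_\star(dx). \tag{4}$$

*If $\nu_\star$ is the regular marginal, the same holds with the variables exchanged.*

Lemma 2 scales with the distance to the boundary, so every Whitney ball satisfies a local version of (4) with the same constant. Appendix A.3 proves the local inequalities and glues them.

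### 4.3 Connections to the approximate IPF algorithm

Let $\mu_k,\nu_k$ be the probability measures actually fitted in round $k$.

**Algorithm 1 (aIPF; Deng et al., 2024, Algorithm 2).** Start from $\varphi_0=0$ and, for $k\ge0$, set

$$\psi_k(y)=-\log\int e^{\varphi_k(x)}p(x,y)\,\mu_k(dx),\qquad \varphi_{k+1}(x)=-\log\int e^{\psi_k(y)}p(x,y)\,\nu_k(dy),$$

$$\pi_{2k}=e^{\varphi_k\oplus\psi_k}p\;\mu_k\otimes\nu_k,\qquad \pi_{2k+1}=e^{\varphi_{k+1}\oplus\psi_k}p\;\mu_{k+1}\otimes\nu_k .$$

Each $\pi_n$ is a scaling. A step replaces one marginal, by $\mu_{k+1}$ or $\nu_{k+1}$, and keeps the conditional law given that coordinate. The same operation on path space produces $\mathbb P_n=\int\mathbb Q^{xy}\,\pi_n(dx,dy)$.

## 5 Convergence analysis via entropic stability

### 5.1 Stability of scalings

We measure errors in relative entropy.

**Assumption 4 (Marginal errors).** For all $k$, $\mathrm{KL}(\mu_\star\|\mu_k)\le\delta^2$ and $\mathrm{KL}(\nu_\star\|\nu_k)\le\delta^2$.

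Deng et al. assume $|\nabla\log(d\mu_k/d\mu_\star)|\le\epsilon(1+|x|)$, and likewise for $\nu_k$. The log-ratios then have oscillation at most $C\epsilon$, so Hoeffding's lemma gives Assumption 4 with $\delta=C\epsilon$. Their differentiable log-densities, read on $\overline\Omega$, satisfy Assumption 3.

**Lemma 3 (Stability).** *Suppose that (4), or its exchanged version, holds for all kernels (3), and put $\rho=(19+20\omega+16/\lambda)^{-1}$. Every scaling $\pi$ with marginals $\mu',\nu'$ satisfies*

$$\rho\,\mathrm{KL}(\pi_\star\|\pi)\le\mathrm{KL}(\mu_\star\|\mu')+\mathrm{KL}(\nu_\star\|\nu').$$

**Proof sketch.** We interpolate the marginals linearly and use (4) to control the speed of the potentials. This gives a bound in Hellinger distance, whose triangle inequality lets us pass to the perturbed marginals. The constants $\omega$ and $1/\lambda$ add rather than multiply, which is essential for the optimal exponent. Details are in Appendix B.1.

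### 5.2 Convergence of couplings

**Theorem 1 (Static couplings).** *Under Assumptions 1–4, for all $n\ge0$ and $0<\varepsilon\le1$,*

$$\mathrm{KL}(\pi_\star\|\pi_n)\le C\varepsilon^{-1}e^{-c\varepsilon^\gamma n}+C\varepsilon^{-\gamma}\delta^2, \tag{5}$$

$$\mathbf W_1(\pi_n,\pi_\star)+\|\pi_n-\pi_\star\|_1\le C\varepsilon^{-1/2}e^{-c\varepsilon^\gamma n}+C\varepsilon^{-\gamma/2}\delta. \tag{6}$$

To reach accuracy $\eta\le1/2$, it therefore suffices to run $C\varepsilon^{-\gamma}\log(1/(\varepsilon\eta))$ steps with marginal error $\delta\le c\eta\varepsilon^{\gamma/2}$. The proof is in Appendix B.2.

The proof also improves (1) for $\varepsilon>1$ and for arbitrary marginals. By (3), inequality (4) always holds with $\lambda=e^{-2\omega}$. This gives a contraction rate of at least a universal constant times $e^{-4\|c_\varepsilon\|_\infty}$, and a floor linear in $\delta$.

For the driftless reference on a convex domain, the Wasserstein floor is smaller still.

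**Theorem 2 (Convex domains).** *Under Assumptions 2–4, let $f=0$, let $\Omega$ be convex, and let both marginals have densities at most $M$. Then*

$$\mathbf W_1(\pi_n,\pi_\star)\le C\sqrt{\log(e/\varepsilon)}\,\big(e^{-c\varepsilon n}+\delta\big).$$

*If $\Omega$ is a box, the logarithmic factor can be omitted.*

The conditional laws here have average width about $\sqrt\varepsilon$. This yields a transport inequality that cancels the factor $\varepsilon^{-1/2}$ in (6); see Appendix B.3. On a box the floor has the best possible order, since a fitted marginal can itself be at $\mathbf W_1$ distance $c\delta$ from its target.

**Proposition 2 (Dynamic couplings).** *Under Assumptions 1–4, bounds (5) and (6) hold for $\mathbb P_n$ and $\mathbb P_\star$, with $\mathbf W_1$ taken for the uniform metric on paths. If $\mathbb P_n$ uses approximate bridges $\widehat{\mathbb Q}^{xy}$, then (5) holds with the additional term $\int\mathrm{KL}(\mathbb Q^{xy}\|\widehat{\mathbb Q}^{xy})\,d\pi_\star$.*

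*Proof.* Apply the chain rule for relative entropy, conditioning on the endpoints. Then use Pinsker's inequality and the bounded diameter of path space. ∎

## 6 Lower bounds on an interval

The exponents in Theorem 1 are attained even with uniform marginals and a drift that depends on neither time nor $\varepsilon$.

**Theorem 3 (Optimality).** *Let $\alpha\in[1,2]$ and $\Omega=(-4,5)$. Let $\mu_\star=\nu_\star$ be uniform, and let $\nu^\delta(dy)\propto e^{\delta y/9}dy$. There is a drift $f(x)$ satisfying Assumption 1 with exponent $\alpha$ such that the following hold for all sufficiently small $\varepsilon$.*

*(i) For $0<\delta\le\varepsilon^2$, the choice $\mu_k=\mu_\star$, $\nu_k=\nu^\delta$ satisfies Assumption 4, and*

$$\lim_{n\to\infty}\|\pi_n-\pi_\star\|_1\ge\frac{c\,\varepsilon^{-\gamma/2}\delta}{\log^3(1/\varepsilon)} .$$

*(ii) Take $\delta=\varepsilon^2$, and run exact IPF for each of the pairs $(\mu_\star,\nu_\star)$ and $(\mu_\star,\nu^\delta)$. If both runs are within $\mathbf W_1$ distance $\varepsilon^5$ of their limits at step $n$, then*

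$$n\ge\frac{c\,\varepsilon^{-\gamma}}{\log^6(1/\varepsilon)} .$$

Part (i) and Pinsker's inequality show that the floor in (5) is also optimal up to logarithms. Part (ii) shows that the natural guess of $\tilde O(1/\varepsilon)$ iterations is false for Lipschitz drifts. Products with a cube give the same examples in every dimension.

The drift in the construction is a constant plus small ripples. Uniform marginals force the bridge to work against the constant part, and the ripples then trap it in wells of width about $\varepsilon^{\gamma/2}$. Appendix C gives the proof.

## 7 Conclusion

Approximate IPF for reflected Schrödinger bridges has an iteration count and an error floor that are polynomial in the inverse noise level. The regularity of the drift determines the exponents, while the shape of a Lipschitz domain affects only the constants in Theorem 1.

Some questions remain. We have not tracked the dependence on dimension, and logarithmic gaps separate the upper and lower bounds. The floor in (6) is shown to be optimal in total variation, but its optimal order in $\mathbf W_1$ on non-convex domains is not determined here. Finally, as in (1), errors enter through the marginals. Errors in a learned drift that take the iterates out of the family of scalings require a separate analysis.

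## References

- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- D. G. Aronson, J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Ration. Mech. Anal.*, 1967.
- P.-C. Aubin-Frankowski, A. Korba, F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- R. F. Bass, P. Hsu. Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains. *Ann. Probab.*, 1991.
- H. P. Boas, E. J. Straube. Integral inequalities of Hardy and Poincaré type. *Proc. AMS*, 1988.
- F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*, 2005.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
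- K. Caluya, A. Halder. Reflected Schrödinger bridge: density control with path constraints. *ACC*, 2021.
- P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
- G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.*, 2022.
- G. Carlier, M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 2020.
- Y. Chen, T. Georgiou, M. Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM J. Appl. Math.*, 2016.
- Y. Chen, W. Deng, et al. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*, 2023.
- A. Chiarini, G. Conforti, G. Greco, L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.
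- L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.
- E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.*, 1992.
- V. De Bortoli, J. Thornton, J. Heng, A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*, 2021.
- A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.
- A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- G. Deligiannidis, V. De Bortoli, A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.
- W. Deng, Y. Chen, N. T. Yang, H. Du, Q. Feng, R. T. Q. Chen. Reflected Schrödinger bridge for constrained generative modeling. arXiv:2401.03228, 2024.
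- M. Häggbom, V. Nilsson, P. Nyquist, J. Andén. Reflected Schrödinger bridge matching. arXiv:2607.03626, 2026.
- D. H. Hyers, S. M. Ulam. Approximately convex functions. *Proc. AMS*, 1952.
- S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 1959.
- F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 2021.
- C. Letrouit, Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908, 2024.
- A. Lou, S. Ermon. Reflected diffusion models. *ICML*, 2023.
- M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.
- Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier*, 1995.

**Notations.** $B_r$ is the open ball of radius $r$ at the origin, and $d_\Omega$ is the distance to $\partial\Omega$. We write $\operatorname{osc}F=\sup F-\inf F$ and $\Delta_hF(x)=F(x+h)+F(x-h)-2F(x)$. The measure $\mu\otimes\kappa$ is $\mu(dx)\kappa_x(dy)$, and $\mu\kappa$ is its second marginal. The norm $\|P-Q\|_1$ is the mass of $|P-Q|$. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\mathrm{KL}$. For nonnegative numbers $a,b$ we use

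$$|a-b|=(\sqrt a-\sqrt b)^2+2|\sqrt a-\sqrt b|\sqrt{a\wedge b}. \tag{7}$$

## Appendix A. Estimates for the reflected kernel

### A.1 Proof of Lemma 1

Fix $(s,x)$ and let $w(t,y)=p(s,x;t,y)$. It solves $\partial_tw=\nabla\cdot(\varepsilon\nabla w-fw)$ with zero flux.

Near a boundary point, flatten the Lipschitz graph by a volume-preserving shear and reflect $w$ evenly. Then rescale space and time by $\varepsilon$. This gives a nonnegative weak solution of

$$\partial_tw=\nabla\cdot(\mathsf A\nabla w-\tilde fw)$$

in a full cylinder. The matrix $\mathsf A$ is uniformly elliptic and $\tilde f$ is bounded, with bounds independent of $\varepsilon$. Away from the boundary only the rescaling is needed.

The parabolic Harnack inequality (Aronson and Serrin, 1967) bounds the supremum of such a solution on an earlier subcylinder by a constant times its infimum on a later one. The constant depends only on the coefficient bounds and the shapes of the cylinders.

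Fix a small $c_0=c_0(\Omega)$. Let $D$ be the intrinsic diameter of $\Omega$, and put $N=\lceil\max(1,2D/c_0)/\varepsilon\rceil$ and $\eta=1/(4N)$. Since $\eta\asymp\varepsilon$, we obtain

$$w(t,y)\le Cw(t+\eta,y')\qquad\text{for }t\ge s+\tfrac14,\quad|y-y'|\le c_0\varepsilon. \tag{8}$$

Any two points are joined by $N$ such steps. Hence $\sup w(t,\cdot)\le C^N\inf w(t+\frac14,\cdot)$ for $t\ge s+\frac14$. Since $w(t,\cdot)$ always has integral one, for $t\ge s+\frac12$ we have

$$C^{-N}/|\Omega|\le w(t,y)\le C^N/|\Omega|. \qquad ∎$$

### A.2 Proof of Lemma 2

Put $\ell=\varepsilon^{\gamma/2}$. For the first assertion define $u(t,x)=p(r^2t,x_0+rx;1,y)$. For the exchanged assertion define $u(t,x)=p(0,y;1-r^2t,x_0+rx)$. In both cases, on $[0,\frac12]\times B_9$,

$$\partial_tu+\varepsilon\Delta u+b\cdot\nabla u+Vu=0,\qquad|\log u|\le C/\varepsilon .$$

Here $b$ is a rescaling of $\pm rf$ and satisfies Assumption 1 on $B_9$. The potential $V$ is zero in the first case and a rescaling of $-r^2\nabla\cdot f$ in the second, so $|V|\le dL$. By interior parabolic regularity, $u\in W^{1,2}_{q,\mathrm{loc}}$ for all finite $q$, and the Itô–Krylov formula applies. We must show that

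$$\Delta_h\log u(0,\cdot)(x)\ge-C\qquad\text{for }|x|\le3,\ |h|\le\ell. \tag{9}$$

**Step 1: localization.** Fix $s\le\frac14$ and $|x|\le5$. On $\mathbb R^d$, solve

$$dX_t=b(X_t,s+t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad X_0=x,$$

and let $\zeta$ be the exit time from $B(x,1)$. If $L\tau_0\le\frac12$, then $P(\zeta\le\tau_0)\le2d\exp(-1/(16d\varepsilon\tau_0))$. For $\tau\le\tau_0\le\frac14$, set

$$U=u(s+\tau,X_\tau)\mathbf 1_{\{\zeta>\tau\}} .$$

The Feynman–Kac formula gives $u(s,x)\le C\,EU+Ce^{C/\varepsilon}P(\zeta\le\tau_0)$. Since $u\ge e^{-C/\varepsilon}$, we can fix $\tau_0=c$ so small that

$$EU\ge c\,u(s,x),\qquad P(\zeta>\tau)\ge\tfrac12 .$$

Define $d\widehat P=U\,dP/EU$ and $\mathcal H=\mathrm{KL}(\widehat P\|P)$. If $\theta$ is adapted and $|\theta|\le\Theta$, then $\int_0^\tau\theta\cdot dW$ is sub-Gaussian under $P$ with variance parameter $\Theta^2\tau$. The entropy inequality therefore gives

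$$\Big|\widehat E\int_0^\tau\theta\cdot dW\Big|\le\Theta\sqrt{2\tau\mathcal H}. \tag{10}$$

**Step 2: shifting the path.** For $|h|\le1$, put $h_t=(1-t/\tau)h$ and

$$\theta^h_t=b(X_t+h_t,s+t)-b(X_t,s+t)+h/\tau,\qquad\text{so that }|\theta_t^h|\le C|h|/\tau .$$

Under the measure with density

$$Z^h=\exp\Big(\frac1{\sqrt{2\varepsilon}}\int_0^\tau\theta^h\cdot dW-\frac1{4\varepsilon}\int_0^\tau|\theta^h|^2dt\Big),$$

the process $X_t+h_t$ solves the same SDE, started at $x+h$. On $\{\zeta>\tau\}$ it stays in $B_7$ and ends at $X_\tau$. Feynman–Kac and the positivity of $u$ give $u(s,x+h)\ge c\,E[Z^hU]$. By Jensen's inequality under $\widehat P$,

$$\log\frac{u(s,x+h)}{u(s,x)}\ge-C+\frac1{\sqrt{2\varepsilon}}\widehat E\int_0^\tau\theta^h\cdot dW-\frac{C|h|^2}{\varepsilon\tau}. \tag{11}$$

First take $\tau=\tau_0$. We have $\mathcal H\le\log(\sup U/EU)\le C/\varepsilon$, so (10) and (11) imply

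$$|\log u(s,x)-\log u(s,x')|\le C\Big(1+\frac{|x-x'|}\varepsilon\Big) \tag{12}$$

for $s\le\frac14$ and $x,x'\in\overline B_5$ with $|x-x'|\le1$.

**Step 3: a shorter time.** Now take $s=0$, $|x|\le3$ and $\tau=\tau_0\ell^2/\varepsilon$. Since $1\le\gamma\le2$, we have $\tau_0\varepsilon\le\tau\le\tau_0$.

Let $R=|X_\tau-x|/\varepsilon$. The drift is bounded, so $\log Ee^{aR}\le C_a(1+\tau/\varepsilon)$ for each $a>0$. On $\{\zeta>\tau\}$, (12) gives $|\log(U/u(\tau,x))|\le C(1+R)$. By Cauchy–Schwarz,

$$E[e^{-CR};\zeta>\tau]\ge\frac{P(\zeta>\tau)^2}{Ee^{CR}} .$$

These bounds improve the entropy estimate to

$$\mathcal H\le\log\frac{EU^2}{(EU)^2}\le C\Big(1+\frac\tau\varepsilon\Big)\le\frac{C\tau}\varepsilon .$$

Add (11) for $h$ and $-h$. Before time $\zeta$, the sum $\theta^h+\theta^{-h}$ is a second difference of $b$ and is bounded by $2L|h|^\alpha$. As $\widehat P$ is carried by $\{\zeta>\tau\}$, we may stop this integrand at $\zeta$ and apply (10). The result is

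$$\Delta_h\log u(0,\cdot)(x)\ge-C\Big(1+\frac{|h|^\alpha\tau}\varepsilon+\frac{|h|^2}{\varepsilon\tau}\Big).$$

For $|h|\le\ell$ the bracket is bounded, because $\ell^{2+\alpha}=\varepsilon^2$. This proves (9). ∎

### A.3 Proof of Proposition 1

Lemmas 1 and 2 hold in either variable, so it suffices to treat $\mu_\star$. Keep $\ell=\varepsilon^{\gamma/2}$, and note that $1/\varepsilon\le\ell^{-2}$.

**Step 1: a log-convex comparison kernel.** Fix a ball as in Lemma 2 and write $F_y(x)=\log p(x_0+rx,y)$. Let $C_0$ be the constant in (9).

Suppose that $x\pm h\in\overline B_3$ and $|h|>\ell$. Put $N=\lceil|h|/\ell\rceil$ and $h'=h/N$. Then

$$\Delta_hF_y(x)=\sum_{|j|<N}(N-|j|)\Delta_{h'}F_y(x+jh')\ge-C_0N^2\ge-4C_0|h|^2/\ell^2 .$$

Thus $G_y=F_y+2C_0|x|^2/\ell^2$ satisfies $\Delta_hG_y\ge-C_0$ at every scale in $\overline B_3$. It also satisfies $|G_y|\le C\ell^{-2}$.

We next follow Hyers and Ulam (1952). On a segment, let $m$ be the maximum of $G_y$ minus its chord. Apply the second-difference bound at a maximizer, using the nearer endpoint and its reflection. This gives $2m\le m+C_0$, so $m\le C_0$.

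By induction, Jensen's inequality for $d+1$ points holds with error at most $dC_0$. Carathéodory's theorem now shows that the convex envelope of $G_y$ lies between $G_y-dC_0$ and $G_y$.

This envelope is $C\ell^{-2}$-Lipschitz on $B_2$. Mollifying it at scale $\ell^2/2$ gives a smooth convex function $\Gamma_y$ near $\overline B_1$, with $|\Gamma_y-G_y|\le C$. The envelope operation is continuous in the uniform norm, so $y\mapsto\Gamma_y$ is continuous into $C^2(\overline B_1)$. Define

$$\Phi(x)=\log\int e^{\Gamma_y(x)}\beta(dy),\qquad\tilde\kappa_x(dy)=e^{\Gamma_y(x)-\Phi(x)}\beta(dy).$$

The added quadratic cancels in the normalization. Hence $c\,\tilde\kappa_x\le\kappa_{x_0+rx}\le C\tilde\kappa_x$.

**Step 2: the local inequality.** Let $\tilde v(x)=\tilde\kappa_x(g)$. Differentiation gives

$$\nabla\tilde v=\operatorname{Cov}_{\tilde\kappa_x}(g,\nabla\Gamma),\qquad\nabla^2\Phi\succeq\operatorname{Cov}_{\tilde\kappa_x}(\nabla\Gamma).$$

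Therefore $\nabla\tilde v\,\nabla\tilde v^{\mathsf T}\preceq\operatorname{Var}_{\tilde\kappa_x}(g)\,\nabla^2\Phi$. The function $\Psi=\ell^2\Phi+|x|^2$ is strictly convex, has oscillation at most $C$ on $B_1$, and satisfies

$$\nabla\tilde v^{\mathsf T}(\nabla^2\Psi)^{-1}\nabla\tilde v\le\ell^{-2}\operatorname{Var}_{\tilde\kappa_x}(g).$$

The inequality of Brascamp and Lieb (1976) bounds the variance of $\tilde v$, under the probability measure proportional to $e^{-\Psi}\mathbf 1_{B_1}$, by the mean of the left side. This measure is comparable to Lebesgue measure on $B_1$. It follows that

$$\inf_a\int_{B_1}\tilde\kappa_x\big((g-a)^2\big)dx\le C\ell^{-2}\int_{B_1}\inf_a\tilde\kappa_x\big((g-a)^2\big)dx .$$

Each side changes by at most a constant factor when $\tilde\kappa$ is replaced by a comparable kernel. With $v(x)=\kappa_x(g)$ and $B=B(x_0,r)$, Jensen's inequality gives

$$\inf_a\int_B(v-a)^2dx\le C\ell^{-2}\int_B\operatorname{Var}_{\kappa_x}(g)\,dx. \tag{13}$$

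**Step 3: gluing.** Take a Whitney cover of $\Omega$ by balls $B^j$ to which (13) applies, with bounded overlap and radii comparable to $d_\Omega$. Let $(\chi_j)$ be a subordinate smooth partition of unity with $d_\Omega|\nabla\chi_j|\le C$.

Let $a_j$ be the mean of $v$ on $B^j$, and set $\bar v=\sum_j a_j\chi_j$. Since $\nabla\bar v=\sum_j(a_j-v)\nabla\chi_j$,

$$|\bar v-v|^2+d_\Omega^2|\nabla\bar v|^2\le C\sum_j\mathbf 1_{B^j}(v-a_j)^2 .$$

On a bounded connected Lipschitz domain, the weighted Poincaré inequality of Boas and Straube (1988) states that

$$\inf_a\int_\Omega(\bar v-a)^2dx\le C\int_\Omega d_\Omega^2|\nabla\bar v|^2dx .$$

Summing (13) and using the density bounds on $\mu_\star$, we get

$$\operatorname{Var}_{\mu_\star}(v)\le C\ell^{-2}\int\operatorname{Var}_{\kappa_x}(g)\,d\mu_\star .$$

The law of total variance gives (4). ∎

## Appendix B. Convergence of the couplings

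### B.1 Proof of Lemma 3

By symmetry, assume (4). We may also assume that the right side of the claimed inequality is finite. Write $\mu=\mu_\star$, and let $\kappa$ be the conditional kernel of $\pi$. Put

$$\nu_0=\nu_\star,\qquad\nu_1=\mu\kappa,\qquad\nu_t=(1-t)\nu_0+t\nu_1,\qquad H=H(\nu_0,\nu_1).$$

In this proof, $\pi^t$ denotes the scaling with marginals $(\mu,\nu_t)$. Thus $\pi^0=\pi_\star$ and $\pi^1=\mu\otimes\kappa$.

**Step 1: differentiating the potentials.** Write $\pi^t=e^{\varphi^t\oplus\psi^t}p\,\mu\otimes\nu_t$, where at every point

$$\varphi^t=-\log\int e^{\psi^t}p\,d\nu_t,\qquad\psi^t=-\log\int e^{\varphi^t}p\,d\mu .$$

In particular $\operatorname{osc}\psi^t\le\omega$.

The potentials can be chosen $C^1$ in $t$ with values in $C(\overline\Omega)$; compare Carlier and Laborde (2020). Indeed, the composition of the two updates is $C^1$ in $(t,\psi)$. Its derivative in $\psi$ is a Markov operator that contracts oscillation by the factor $1-e^{-2\omega}$, by (3). The fixed point of this uniform contraction on $C(\overline\Omega)/\mathbb R$ depends on $t$ in a $C^1$ way.

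For $0<t<1$, define the bounded functions $\sigma_t=d(\nu_1-\nu_0)/d\nu_t$ and $g_t=\dot\psi^t+\sigma_t$. With $(X,Y)\sim\pi^t$, differentiation yields

$$\dot\varphi^t(X)=-E[g_t(Y)\mid X],\qquad\dot\psi^t(Y)=E\big[E[g_t(Y)\mid X]\,\big|\,Y\big].$$

Consequently, by (4),

$$\nu_t(\sigma_tg_t)=E\operatorname{Var}(g_t(Y)\mid X)\ge\lambda\operatorname{Var}_{\nu_t}(g_t).$$

Now use $\nu_t(\sigma_t)=0$, Cauchy–Schwarz, and the fact that conditional expectation reduces variance:

$$\sqrt{\operatorname{Var}_{\nu_t}(\dot\psi^t)}\le\sqrt{\operatorname{Var}_{\nu_t}(g_t)}\le\frac{\|\sigma_t\|_{L^2(\nu_t)}}\lambda\le\frac H{\lambda\sqrt{t(1-t)}} .$$

The last step uses $(\sqrt a+\sqrt b)^2\le((1-t)a+tb)/(t(1-t))$.

Let $b$ be $\psi^1-\psi^0$ minus its mean under $\nu_0\wedge\nu_1$. (If this measure is zero, subtract any value of $\psi^1-\psi^0$.) Since $\nu_t\ge\nu_0\wedge\nu_1$ and $\int_0^1(t(1-t))^{-1/2}dt\le4$,

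$$\|b\|_{L^2(\nu_0\wedge\nu_1)}\le4H/\lambda,\qquad\|b\|_\infty\le2\omega .$$

Identity (7) then gives

$$\int(\psi^1-\psi^0)\,d(\nu_1-\nu_0)\le(2\omega+8/\lambda)H^2. \tag{14}$$

**Step 2: the entropy of the couplings.** The form of the densities gives

$$\mathrm{KL}(\pi^0\|\pi^1)=\mathrm{KL}(\nu_0\|\nu_1)+\mu(\varphi^0-\varphi^1)+\nu_0(\psi^0-\psi^1).$$

On the other hand,

$$\mu(\varphi^1-\varphi^0)+\nu_1(\psi^1-\psi^0)=\int\mathrm{KL}\big(\pi^1(\cdot|y)\,\|\,\pi^0(\cdot|y)\big)\,\nu_1(dy)\ge0 .$$

Adding these relations and using (14), we obtain

$$\mathrm{KL}(\pi^0\|\pi^1)\le\mathrm{KL}(\nu_0\|\nu_1)+(2\omega+8/\lambda)H^2. \tag{15}$$

**Step 3: returning to the marginals of $\pi$.** By (3), $s=\log(d\nu'/d\nu_1)$ satisfies $|s|\le2\omega$. With $m=d\nu_0/d\nu_1$,

$$\mathrm{KL}(\nu_0\|\nu_1)-\mathrm{KL}(\nu_0\|\nu')=\int(ms-e^s+1)\,d\nu_1 .$$

Where $m\le4$, the integrand is at most $m\log m-m+1\le(m-1)^2\le9(\sqrt m-1)^2$. Where $m>4$, it is at most $(2\omega+1)m\le(8\omega+4)(\sqrt m-1)^2$. The integral is therefore at most $(9+8\omega)H^2$.

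Combining this with (15) and the chain rule,

$$\mathrm{KL}(\pi_\star\|\pi)\le\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\nu_\star\|\nu')+(9+10\omega+8/\lambda)H^2 .$$

Finally, the triangle inequality and data processing give $H\le H(\nu_\star,\nu')+H(\mu',\mu)$. Hence $H^2\le2\mathrm{KL}(\nu_\star\|\nu')+2\mathrm{KL}(\mu\|\mu')$, which proves the lemma. ∎

### B.2 Proof of Theorem 1

Let $D_n=\mathrm{KL}(\pi_\star\|\pi_n)$. By (3), $\pi_\star\le e^{2\omega}\mu_\star\otimes\nu_\star$. Since $\varphi_0=0$, we also have $\pi_0\ge e^{-\omega}\mu_0\otimes\nu_0$. Thus $D_0\le3\omega+2\delta^2$.

Consider the marginal of $\pi_n$ that the next step replaces. Let $d_n$ be the relative entropy of the corresponding true marginal with respect to it. The step preserves the conditional law, so the chain rule gives

$$D_{n+1}\le D_n-d_n+\delta^2 .$$

The other marginal of $\pi_n$ has just been fitted and has error at most $\delta^2$. Lemma 3 therefore gives $\rho D_n\le d_n+\delta^2$. Hence $D_{n+1}\le(1-\rho)D_n+2\delta^2$, and

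$$D_n\le3\omega(1-\rho)^n+2\delta^2/\rho .$$

Lemma 1 and Proposition 1 give $\omega\le C/\varepsilon$ and $\rho\ge c\varepsilon^\gamma$. This proves (5). Pinsker's inequality and the boundedness of $\Omega$ give (6). ∎

### B.3 Proof of Theorem 2

Here $\gamma=1$. Let $q(x,y)=(4\pi\varepsilon)^{-d/2}e^{-|x-y|^2/4\varepsilon}$.

**Step 1: Gaussian comparison.** We claim that

$$q\le p\le e^Aq, \tag{16}$$

with $1\le A\le C\log(e/\varepsilon)$ in general and $1\le A\le C$ on a box.

On a convex domain, the free heat kernel with pole in $\Omega$ has nonpositive outward normal derivative. It is thus a subsolution of the Neumann problem, which gives the lower bound.

For the upper bound, let $p_t$ be the symmetric transition density at time $t$. The Davies–Gaffney inequality (Davies, 1992) states that

$$\int_E\int_{E'}p_t\le\sqrt{|E||E'|}\,\exp\Big(-\frac{\operatorname{dist}(E,E')^2}{4\varepsilon t}\Big).$$

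Take $E=\Omega\cap B(x,c_0\varepsilon)$ and $E'=\Omega\cap B(y,c_0\varepsilon)$, both of volume at least $c\varepsilon^d$. Apply (8) in each variable and then this inequality at $t=1+2\eta$. Since $\eta\le C\varepsilon$, we get $p(x,y)\le C\varepsilon^{-d}e^{-|x-y|^2/4\varepsilon}$, as required.

On a box, $p$ is a product of one-dimensional sums over reflected images. Every image of $y_i$ is at least as far from $x_i$ as $y_i$ is, and the images are spaced periodically. For $\varepsilon\le1$, each sum is therefore at most a constant times its direct term. This proves (16).

**Step 2: exponential moments.** Let $n$ be odd, so that $\pi_n=\mu_k\otimes\kappa$ for some $k$ and some kernel (3). Write $\pi_\star=\mu_\star\otimes\kappa^\star$ and

$$K(x)=\mathrm{KL}(\kappa^\star_x\|\kappa_x),\qquad D=\int K\,d\mu_\star\le D_n .$$

For the measure $\beta$ defining $\kappa$, set

$$\Phi(x)=\log\int e^{x\cdot y/2\varepsilon-|y|^2/4\varepsilon}\beta(dy),\qquad m(x)=2\varepsilon\nabla\Phi(x),\qquad x\in\mathbb R^d .$$

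By Assumption 4, $\nu_\star\ll\beta$, so $\beta$ is not carried by a hyperplane. Hence $\nabla^2\Phi\succ0$.

Fix a coordinate $i$. For $r>0$, write $\Delta_r=\Delta_{re_i}$ and $Z=r|y_i-m_i(x)|/(2\varepsilon)$. By (16), $\kappa_x$ is at most $e^A$ times the kernel formed with $q$. Under the latter, the log-expectations of $e^{\pm r(y_i-m_i)/2\varepsilon}$ are nonnegative and sum to $\Delta_r\Phi(x)$. Therefore

$$\log\kappa_x(e^Z)\le2A+\Delta_r\Phi(x). \tag{17}$$

On each line parallel to $e_i$, we have $\int\Phi''\le C/\varepsilon$ and

$$\Delta_r\Phi(x)=\int(r-|x-z|)_+\Phi''(z)\,dz .$$

Since $\mu_\star$ has bounded density and bounded support,

$$\int\Delta_r\Phi\,d\mu_\star\le Cr^2/\varepsilon. \tag{18}$$

We also need a scale adapted to $x$, in the spirit of Shen's (1995) auxiliary function. Define $r(x)>0$ by $\Delta_{r(x)}\Phi(x)=A$. Comparing the tent functions above shows that $r(\cdot)$ is 1-Lipschitz on each line. Consequently,

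$$\int\frac{(r(x)-|x-z|)_+}{r(x)^2}\,dx\le\int\frac{r(z)}{\max(r(z)/2,|x-z|)^2}\,dx=8 .$$

Multiply by $\Phi''(z)$, integrate in $z$, and then integrate over the lines that meet $\Omega$. This gives

$$\int r(x)^{-2}\mu_\star(dx)\le\frac C{\varepsilon A}. \tag{19}$$

**Step 3: a transport inequality.** Let $w_i(x)=\int|y_i-m_i(x)|\,d|\kappa_x^\star-\kappa_x|$. By Kantorovich duality, $\mathbf W_1(\kappa^\star_x,\kappa_x)\le\sum_iw_i(x)$.

Where $K(x)\le1$, use the weighted Pinsker inequality of Bolley and Villani (2005, Theorem 2.1). For $\phi\ge0$ and $K=\mathrm{KL}(P\|Q)$, it states that

$$\int\phi\,d|P-Q|\le\big(\tfrac32+\log Q(e^{2\phi})\big)\big(\sqrt K+\tfrac12K\big).$$

Taking $\phi=Z/2$ and $r=r(x)$ gives $w_i\le C\varepsilon A\sqrt K/r(x)$. By (19) and Cauchy–Schwarz, this region contributes at most $C\sqrt{\varepsilon AD}$ to $\int w_i\,d\mu_\star$.

Where $K(x)>1$, the entropy inequality and (17) give, for any constant $r>0$,

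$$w_i\le\frac{2\varepsilon}r\big(\kappa_x^\star(Z)+\kappa_x(Z)\big)\le\frac{C\varepsilon}r\big(AK+\Delta_r\Phi\big).$$

By (18), this region contributes at most $C(\varepsilon AD/r+r)$. Optimizing $r$ again gives $C\sqrt{\varepsilon AD}$.

Thus $\mathbf W_1(\pi_\star,\mu_\star\otimes\kappa)\le C\sqrt{\varepsilon AD_n}$. Also $\mathbf W_1(\mu_\star\otimes\kappa,\pi_n)\le C\|\mu_\star-\mu_k\|_1\le C\delta$. Inserting (5) yields

$$\mathbf W_1(\pi_n,\pi_\star)\le C\sqrt A\,\big(e^{-c\varepsilon n}+\delta\big).$$

For even $n$, exchange the two variables. ∎

## Appendix C. Proof of Theorem 3

### C.1 The drift

Choose a smooth, even, 1-periodic function $w$ with values in $[0,1]$, equal to $0$ on $[-\frac18,\frac18]$ and to $1$ on $[\frac14,\frac34]$. For $j\ge10$, let $\ell_j=2^{-j}$. Choose disjoint intervals

$$I_j=\big[a_j,\ a_j+\lfloor2^j/j^2\rfloor\ell_j\big]\subset[0,1].$$

Let $\chi$ be a smooth cutoff, compactly supported in $\Omega$ and equal to one on $[-3,4]$. Define

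$$\mathcal V(x)=\sum_j\ell_j^\alpha\,w\Big(\frac{x-a_j}{\ell_j}\Big)\mathbf 1_{I_j}(x),\qquad f=\chi\sqrt{1+4\mathcal V}.$$

On $I_j$ we have $|\mathcal V'|\le C\ell_j^{\alpha-1}$ and $|\mathcal V''|\le C\ell_j^{\alpha-2}$, and $\mathcal V$ vanishes near both endpoints. Hence $f$ is Lipschitz, and $f'$ is $(\alpha-1)$-Hölder when $\alpha>1$. Assumption 1 holds.

Let $F'=f$. Since $f$ vanishes near the boundary, Girsanov's theorem and Itô's formula give

$$p(x,y)\,dy=e^{(F(y)-F(x))/2\varepsilon}\,E_x\Big[\exp\Big(-\int_0^1\Big(\frac{f^2}{4\varepsilon}+\frac{f'}2\Big)(X_t)\,dt\Big);X_1\in dy\Big]. \tag{20}$$

Here $X$ is reflected Brownian motion with generator $\varepsilon\partial^2$. The expectation in (20) defines a symmetric kernel. The marginals are equal, so uniqueness shows that $\pi_\star$ is symmetric.

We also need the bound

$$|\partial_x\log p|+|\partial_y\log p|\le C/\varepsilon. \tag{21}$$

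Extend $f$ to $\mathbb R$ by odd reflection about the endpoints of $\Omega$. The process (2) is the folding of the diffusion on $\mathbb R$ with this Lipschitz drift. Repeat Step 2 of Appendix A.2 with $V=0$ and without stopping. Then $EU=u(s,x)$ and $u(s,x+h)=E[Z^hU]$ exactly, so the additive constant in (11) disappears. This proves (21) in $x$, and the symmetry in (20) proves it in $y$.

For small $\varepsilon$, choose $j$ so that

$$\Lambda:=\ell_j^{1+\alpha/2}/\varepsilon\in\big[1000\log(1/\varepsilon),\ 4000\log(1/\varepsilon)\big].$$

Write $\ell=\ell_j$ and $I=I_j$ from now on. Then

$$\ell\asymp(\varepsilon\log(1/\varepsilon))^{\gamma/2},\qquad|I|\asymp\log^{-2}(1/\varepsilon).$$

Call a point of $a_j+\ell\mathbb Z$ in the middle half of $I$ a *well*.

### C.2 Trapping in a well

Let $\phi$ be the positive periodic ground state of

$$-\phi''+\Lambda^2w\phi=e_0\phi,\qquad\phi(0)=1 .$$

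It is even, by uniqueness. Comparison with the Dirichlet problem on $(-\frac18,\frac18)$ gives $0\le e_0\le16\pi^2$. At an extremum of $\phi'/\phi$ we have $(\phi'/\phi)^2=\Lambda^2w-e_0\le\Lambda^2$, so $\phi\le e^\Lambda$.

On $[\frac14,\frac34]$, the function $\phi(\xi)$ is a multiple of $\cosh(b(\xi-\frac12))$, where $b=\sqrt{\Lambda^2-e_0}\ge\Lambda/2$. Hence $2\phi'/\phi\le-b$ on $[\frac14,\frac38]$.

Consider the diffusion $\xi_t$ started at zero with generator

$$\mathcal A=\frac\varepsilon{\ell^2}\Big(\partial^2+2\frac{\phi'}\phi\,\partial\Big).$$

The $C^{1,1}$ function $v(\xi)=\cosh(\frac b2(|\xi|-\frac14)_+)$ satisfies $\mathcal Av\le\varepsilon b^2/(4\ell^2)$ almost everywhere on $[-\frac38,\frac38]$. Optional stopping gives

$$P\Big(\sup_{t\le1}|\xi_t|\ge\tfrac38\Big)\le\frac{1+\varepsilon b^2/(4\ell^2)}{\cosh(b/16)}\le\varepsilon^{20}. \tag{22}$$

Put $E_0=e_0\varepsilon/\ell^2\le C\varepsilon^{-1/3}$. For a well $a$, define the measure

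$$m_a(S)=e^{1/(4\varepsilon)+E_0}\,E_a\Big[\phi\Big(\frac{X_1-a_j}\ell\Big)\exp\Big(-\int_0^1\frac{f(X_t)^2}{4\varepsilon}\,dt\Big);X_1\in S\Big].$$

We split the paths into three classes.

1. On paths that stay in $I$, we have $f^2/4=\frac14+\mathcal V$. Their total weight is the ground-state change of measure, under which $(X_t-a)/\ell$ has generator $\mathcal A$.
2. Paths that leave $I$ but stay in $[-3,4]$ have $f^2\ge1$. They contribute at most $2\exp(E_0+\Lambda-|I|^2/(64\varepsilon))$.
3. Paths that leave $[-3,4]$ contribute at most $2\exp(E_0+\Lambda+1/(4\varepsilon)-9/(4\varepsilon))$.

The last two contributions are smaller than every power of $\varepsilon$. With $J_a=(a-\ell/2,a+\ell/2)$, estimate (22) therefore yields

$$m_a(J_a)\ge\tfrac12,\qquad m_a(J_a^c)\le2\varepsilon^{20}. \tag{23}$$

### C.3 Trapping of the optimal coupling

For a rectangle $R=[x,x']\times[y,y']$, define the cross-ratio

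$$\Theta(R)=\frac{p(x,y')p(x',y)}{p(x,y)p(x',y')} .$$

Transition densities of one-dimensional diffusions are totally positive (Karlin and McGregor, 1959), which in particular means $\Theta(R)\le1$. The cross-ratio is multiplicative when a rectangle is split. Hence it decreases when the rectangle grows.

Let $a$ and $a'=a+\ell$ be wells, and put $z=a-\ell/2$ and $\Theta_z=\Theta([z,z+2\ell]^2)$. For $y\in J_a$ and $y'\in J_{a'}$, monotonicity gives

$$\Theta_z\,p(a,y)p(a',y')\le p(a,y')p(a',y).$$

By (20), the density of $m_a$ equals $p(a,y)$ times a function of $a$ and a function of $y$, up to factors between $e^{-L/2}$ and $e^{L/2}$. Integrating and using (23), we find

$$\Theta_z\le C\,\frac{m_a(J_{a'})\,m_{a'}(J_a)}{m_a(J_a)\,m_{a'}(J_{a'})}\le C\varepsilon^{40}.$$

Set $S_-=[-4,z]$ and $S_+=[z+2\ell,5]$. For $x,y\in S_-$ and $x',y'\in S_+$, monotonicity also gives $p(x,y')p(x',y)\le\Theta_z\,p(x,y)p(x',y')$. Integrating against the scaling measures of $\pi_\star$,

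$$\pi_\star(S_-\times S_+)\,\pi_\star(S_+\times S_-)\le\Theta_z .$$

By symmetry of $\pi_\star$, each factor is at most $C\varepsilon^{20}$.

Let $g$ increase linearly from $0$ to $1$ across the middle third of $I$, and be constant on either side. Define

$$G(x,y)=g(y)-g(x),\qquad s=\frac{12\ell}{|I|}\le C\varepsilon^{\gamma/2}\log^3(1/\varepsilon),\qquad\mathcal B=\{|G|>s\}.$$

If $(x,y)\in\mathcal B$, the interval between $x$ and $y$ overlaps the middle third in length greater than $4\ell$. It therefore contains one of the intervals $[z,z+2\ell]$ above. There are at most $1/\ell\le1/\varepsilon$ such intervals, so

$$\pi_\star(\mathcal B)\le C\varepsilon^{19}. \tag{24}$$

### C.4 The error floor

The function $\log(d\nu^\delta/d\nu_\star)$ has oscillation $\delta$, so $\mathrm{KL}(\nu_\star\|\nu^\delta)\le\delta^2/8$. Let $\pi'$ be the scaling with marginals $(\mu_\star,\nu^\delta)$. The iterates in (i) are those of exact IPF for this pair, and they converge to $\pi'$ by Theorem 1.

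The function $g$ is nondecreasing, vanishes on $[-4,0]$, and equals one on $[1,5]$. Thus

$$\int G\,d(\pi'-\pi_\star)=\nu^\delta(g)-\nu_\star(g)\ge c\delta .$$

Lemma 3 gives $H^2(\pi_\star,\pi')\le C\delta^2\varepsilon^{-\gamma}$. By (7) and (24), for $\delta\le\varepsilon^2$,

$$|\pi'-\pi_\star|(\mathcal B)\le H^2+2H\sqrt{\pi_\star(\mathcal B)}\le C\delta\varepsilon^{2/3}.$$

Let $G_s$ be $G$ truncated to $[-s,s]$. Since $|G-G_s|\le\mathbf 1_{\mathcal B}$, for small $\varepsilon$ we have

$$\int G_s\,d(\pi'-\pi_\star)\ge c\delta. \tag{25}$$

Hence $\|\pi'-\pi_\star\|_1\ge c\delta/s$, which proves (i).

### C.5 The iteration count

Let $\delta=\varepsilon^2$. Denote the two exact runs by $\pi_n$ and $\pi_n'$, and suppose that both have $\mathbf W_1$ error at most $\varepsilon^5$.

The function $G_s$ is $C\log^2(1/\varepsilon)$-Lipschitz. So (25) remains true with $\pi_n'-\pi_n$ in place of $\pi'-\pi_\star$, and

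$$\|\pi_n'-\pi_n\|_1\ge c\delta/s .$$

Write $\log(d\pi_n'/d\pi_n)=a_n\oplus b_n$, where $a_n$ is the difference of the $\varphi$ potentials, and $b_n$ is the difference of the $\psi$ potentials plus $\log(d\nu^\delta/d\nu_\star)$. The updates in Algorithm 1 are nonexpansive in oscillation, and each round adds this log-ratio once. Therefore $\operatorname{osc}b_n\le(n+1)\delta$.

By (21), $a_n\oplus b_n$ is $C/\varepsilon$-Lipschitz. Pinsker's inequality in both directions now gives

$$\begin{aligned}\frac{c\,\delta^2}{s^2}&\le\int(a_n\oplus b_n)\,d(\pi_n'-\pi_n)\\&\le\int(a_n\oplus b_n)\,d(\pi'-\pi_\star)+C\varepsilon^4\\&=\int b_n\,d(\nu^\delta-\nu_\star)+C\delta^2\ \le\ C(n+1)\delta^2 .\end{aligned}$$

Thus $n+1\ge c/s^2\ge c\,\varepsilon^{-\gamma}\log^{-6}(1/\varepsilon)$, which proves (ii). ∎
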